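# Fed-GRPO without a Compression Floor: Minimax Rates under Calibration Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training of reasoning models uses reward statistics to re-weight clients and prompts, so the objective changes between rounds. For Fed-GRPO, Guo et al. (2026) bound the average squared gradient by a term of order $1/\sqrt T$, a drift floor and a compression floor. However, all three grow with the number $K$ of clients, and the bound is trivial once a $1/(16K)$ fraction of the update is discarded. We determine the best guarantee that their drift model permits. First, we find the exact compression floor of their greedy compressor. Second, we remove this floor at every positive budget and obtain linear speedup in $K$ and in the number $S$ of local gradients. Third, we give the minimax rate over all algorithms that upload $b$ bits per client and round, up to universal constants and with no logarithmic gap. In particular, the drift floor cannot be removed, and at high accuracy $\Theta(\log(1+\min\{K,S\}))$ bits per parameter are necessary and sufficient to match uncompressed training. The lower bound rests on an information inequality for separately encoded Gaussian vectors whose sum is approximately known to the server.

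## 1 Introduction

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) is widely used to train language models on reasoning tasks. When the prompts belong to institutions that cannot pool them, training must be federated. Fed-GRPO (Guo et al., 2026) does this by letting reward statistics determine the client weights, prompt weights and communication budgets. The global objective $\mathcal L^{(t)}$ then depends on the round $t$. Their main theorem states that

$$
\mathcal E:=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L^{(t)}(\theta^{(t)})\|^2
\le 2\sqrt{\frac{DM_0}{T}}+2\sqrt{RM_0}+4\sqrt{K(1-\bar B)}\,G^2. \tag{1}
$$

Here $D$ is the initial gap, $R$ the average drift, $G$ the gradient bound, and $\bar B$ the average retained fraction of the update. For $L$-smooth objectives, the constant in their proof satisfies $M_0\ge4KLG^2$.

This leaves three issues. First, **compression makes the bound trivial**: since $\mathcal E\le G^2$ always holds, (1) is informative only if $\bar B>1-1/(16K)$. Second, **collaboration brings no gain**: the bound grows with $K$ and does not decrease with $S$. Third, **optimality is open**: no lower bound accompanies either floor.

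Writing $\rho=D/T+R$, our contributions are as follows. i) We prove $\mathcal E\le3G\sqrt{2L\rho}+(1-\bar B)G^2$ for Fed-GRPO with weights fixed before sampling, and show that the last term is attained. ii) With a shared random mask of density $B$, we prove $\mathcal E\le2L\rho/B+G\sqrt{2L\rho/(BK_wS)}$, where $K_w$ is the effective number of clients. iii) As our main result, we find the minimax rate under a bit budget, jointly in $T,R,K,S$ and the budget. The lower bound allows local steps, error feedback, arbitrary memory and arbitrary compressors.

## 2 Preliminary

### 2.1 Fed-GRPO

In round $t$, client $k$ has a calibrated objective $\mathcal L_k^{(t)}:\mathbb R^d\to\mathbb R$. The global objective is $\mathcal L^{(t)}=\sum_kw_k^{(t)}\mathcal L_k^{(t)}$, where $w^{(t)}$ is a probability vector.

Fed-GRPO takes $w_k$ proportional to the client's reward standard deviation $\sigma_k$, and assigns a budget $B_k$ that is nondecreasing in $\sigma_k$. Each client runs $S$ SGD steps. It then deletes the modules of its update with the least energy per changed parameter, until a fraction $B_k$ remains. The server adds the weighted average of these updates.

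### 2.2 Federated Protocols

A general round has three stages.

1. The environment fixes the objectives and their gradient oracles, and announces the weights. Its choice may depend on the whole past, including $\theta^{(t)}$. We write $\mathbb E_t$ for expectation given everything up to this point.
2. A fresh public random seed is drawn. Each client makes at most $S$ oracle calls, at points of its choice, and uploads one message.
3. The server chooses $\theta^{(t+1)}$ and may broadcast anything.

An algorithm has **bit budget $b$** if its expected message length, averaged over clients and rounds, is at most $b$ in every admissible environment. Messages belong to prefix-free binary codes, which may depend on the past and on the seed. Bandwidth may therefore be moved between clients and between rounds.

Throughout, $K\ge2$ and $\rho>0$. The letters $c,C$ denote positive universal constants.

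## 3 Analysis of the Error Floors

Three observations guide the design.

**Observation 1: Greedy compression can stop all progress.** Take two equally weighted clients, exact gradients, one coordinate per module, and $B=m/d$ with $1\le m<d$. Let $\theta^{(0)}=0$, $\omega=L\sqrt d/G$, and

$$
\mathcal L_\pm(\theta)=\frac G{\sqrt d}\Big(\pm\sum_{i\le m}\theta_i+\sum_{i>m}\frac{\sin(\omega\theta_i)}{\omega}\Big).
$$

For any learning rate and any $S$, the first $m$ coordinates of each update have the largest magnitude. If ties are broken by index, the two compressed updates cancel. Hence $\mathcal E=(1-B)G^2$ for every $T$, although $R=0$. *This calls for unbiased compression.*

**Observation 2: Weights computed from the gradient samples can cancel the signal.** Let both clients have objective $\sin\theta$ and gradient $\cos\theta\pm4$, with independent fair signs. When the signs differ, give weight $\frac12+\frac14\cos\theta$ to the client with the negative sign. The aggregated gradient then has mean zero at every $\theta$. The proof of (1) excludes such effects through covariance conditions that are not listed in the theorem. *This calls for weights fixed before sampling*, for instance from the previous round's rewards or from a separate batch.

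**Observation 3: Compression should preserve cancellation between clients.** Client vectors $g_k$ may be large while their mean $\bar g$ is small. Independent unbiased masks of density $B$ add variance $(B^{-1}-1)K^{-2}\sum_k\|g_k\|^2$. A common mask adds $(B^{-1}-1)\|\bar g\|^2$. *This calls for encodings that commute with addition.*

## 4 Methodology

Each client evaluates its $S$ gradients at $\theta^{(t)}$, multiplies them by $Kw_k^{(t)}$, and forms their mean $g_k$. The server builds an unbiased estimate $\hat g$ of $\bar g=K^{-1}\sum_kg_k$ and sets $\theta^{(t+1)}=\theta^{(t)}-\eta\hat g$. We use three mechanisms, whose parameters are given in Appendix A.

### 4.1 Shared Masking

The seed selects each module with probability $B$. All clients send the selected modules, and the server divides their mean by $B$. In expectation, each client sends a fraction $B$ of its nonzero parameters.

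### 4.2 Sampled Quantization

Let $\operatorname{rd}(x)$ be the unbiased random rounding of $x$ to a neighboring integer, performed independently each time. Its variance is at most $1/4$, and $\mathbb E|\operatorname{rd}(x)|=|x|$. An integer $z$ is sent in at most $2+2\log_2(1+|z|)$ bits, using a sign bit and the Elias gamma code.

The seed supplies independent Bernoulli variables $\chi_i$ of mean $q$ and $\chi_{ki}$ of mean $p$. Given a grid width $s$, client $k$ sends $z_{ki}=\operatorname{rd}(g_{ki}/s)$ whenever $\chi_i\chi_{ki}=1$. The estimate is

$$
\hat g_i=\frac{\chi_i\,s}{qpK}\sum_k\chi_{ki}z_{ki}.
$$

### 4.3 Multilevel Modular Aggregation

When $S>K$, it can be cheaper to send only low-order digits, because the high-order digits usually cancel in the sum. A random number of digits keeps the estimate unbiased when they do not.

Client $k$ forms three means from disjoint blocks of $\lfloor S/3\rfloor$ of its scaled gradients. Let $y_k$ be a member of the closest pair among them. The seed supplies a Haar orthogonal matrix $O$, and the client computes

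$$
z_{ki}=\operatorname{rd}\big((Oy_k)_i/s\big),\qquad z'_{ki}=\operatorname{rd}\big((O(g_k-y_k))_i/s\big).
$$

The seed also supplies independent Bernoulli variables $\chi_i$ of mean $q$ and levels $\ell_i\in\{0,1,\dots,\infty\}$ with

$$
\Pr(\ell_i\ge\ell)=\pi_\ell:=\max\{2^{-\ell},\beta\}.
$$

Put $m_\ell=2^\ell K^2$. If $\chi_i=1$, the client sends $z'_{ki}$ and $z_{ki}\bmod m_{\ell_i}$. When $\ell_i=\infty$, it sends $z_{ki}$ in full.

Let $Z_i=\sum_kz_{ki}$, and let $[Z_i]_\ell$ be its residue in $(-m_\ell/2,m_\ell/2]$. The server can compute this residue for every $\ell\le\ell_i$. It sets

$$
\hat Z_i=[Z_i]_0+\sum_{\ell=1}^{\ell_i}\frac{[Z_i]_\ell-[Z_i]_{\ell-1}}{\pi_\ell},
\qquad
(O\hat g)_i=\frac{\chi_i\,s}{qK}\Big(\hat Z_i+\sum_kz'_{ki}\Big).
$$

## 5 Convergence Analysis

We use the assumptions of Guo et al. in the form used in their proof. Independent sampling and the order of play in Section 2.2 replace their covariance conditions.

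**Assumption 1 (Smoothness).** Every $\nabla\mathcal L_k^{(t)}$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** Each oracle call uses a fresh independent sample. At every point, its output is unbiased and has second moment at most $G^2$.

**Assumption 3 (Greedy compression; Theorem 1 only).** The operator $\mathcal C_k$ deletes coordinates and satisfies $\|\mathcal C_k(\Delta)-\Delta\|^2\le(1-B_k)\|\Delta\|^2$.

**Assumption 4 (Gap and drift).** Along the run,

$$
\mathbb E\Big[\mathcal L^{(0)}(\theta^{(0)})-\inf_{t\le T,\theta}\mathcal L^{(t)}(\theta)\Big]\le D,
\qquad
\frac1T\sum_{t<T}\mathbb E\big|\mathcal L^{(t+1)}(\theta^{(t+1)})-\mathcal L^{(t)}(\theta^{(t+1)})\big|\le R.
$$

An environment is *admissible* if Assumptions 1, 2 and 4 hold. Let $K_w\in[1,K]$ satisfy $\sum_k(w_k^{(t)})^2\le1/K_w$ in every round. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

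**Theorem 1.** *Let Assumptions 1–4 hold. Run Fed-GRPO with weights and budgets fixed before sampling, and with local learning rate $\sqrt{8\rho/L}/(3GS)$. If $\bar B$ is the expected average budget, then*

$$
\mathcal E\le3G\sqrt{2L\rho}+(1-\bar B)G^2.
$$

By Observation 1, the last term cannot be reduced. Changing the compressor eliminates it.

**Theorem 2.** *In every admissible environment, shared masking with any $B\in(0,1]$ gives*

$$
\mathcal E\le\frac{2L\rho}{B}+G\sqrt{\frac{2L\rho}{BK_wS}}.
$$

A real number can encode arbitrarily much information, so optimality over all algorithms has to be stated in bits. Put $\rho_b=L\rho\,d/b$ and $\Lambda=\ln(1+\min\{K,S\})$, and define

$$
\Psi=\underbrace{L\rho}_{\Psi_1}
+\underbrace{G\sqrt{\frac{L\rho+\rho_b\Lambda}{KS}}}_{\Psi_2}
+\underbrace{\rho_b\ln\Big(1+\frac{G}{\sqrt{K\rho_b}}\Big)}_{\Psi_3}.
$$

**Theorem 3 (Minimax rate).** *Let $K\ge2$, $S\ge1$ and $b>0$.*

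*(a) The algorithm of Appendix A has bit budget $b$ and satisfies*

$$
\mathcal E\le C\min\{G^2,\Psi\}
$$

*in every admissible environment with uniform weights. For general weights, the same holds with $G$ replaced by $G\sqrt{K/K_w}$.*

*(b) Suppose $T\ge2$, $D+RT\ge G^2/L$ and $d\ge C\ln(2+G^2/(L\rho))$. There is an admissible environment with uniform weights in which every algorithm with bit budget $b$ has*

$$
\mathcal E\ge c\min\{G^2,\Psi\}.
$$

Theorem 3 settles both floors. If $R=0$, the error tends to zero for every $b>0$. If $R>0$, the optimal floor has order $\min\{G^2,\Psi\}$ evaluated at $\rho=R$. For small $\rho$, the rate is

$$
G\sqrt{\frac{L(D/T+R)}{KS}\Big(1+\frac db\ln\big(1+\min\{K,S\}\big)\Big)}.
$$

Thus order $d\Lambda$ bits are necessary and sufficient to match unlimited communication. At that budget and with uniform weights, the first two terms of (1) improve by a factor of order $K\sqrt S$.

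The hard environment in (b) responds to the iterates and uses the fact that Assumption 4 measures drift only along the path. The drift floor itself depends on neither feature.

**Proposition 4.** *Let $D\ge G^2/L$ and allow unlimited communication. There is a random sequence of objectives, common to all clients and drawn in advance, that is admissible even when drift is measured by $\sup_\theta|\mathcal L^{(t+1)}-\mathcal L^{(t)}|$, and on which every algorithm has*

$$
\mathcal E\ge c\min\Big\{G^2,\;LR+G\sqrt{LR/(KS)}\Big\}.
$$

**Scope.** As in (1), the learning rates use the problem constants, including $R$. Theorems 2 and 3 concern modified algorithms, and their budgets hold in expectation. The two parts of Theorem 3 match whenever $K_w\ge cK$. The lower bounds concern the class of problems defined by the assumptions. A fixed objective or a particular GRPO task may be easier.

## 6 Related Work

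The closest result is (1). FGRPO (Chen et al., 2026) measures stationarity for a fixed objective and has a floor proportional to heterogeneity and noise. For fixed objectives, the failure of biased compression is known (Beznosikov et al., 2020), error feedback repairs it (Karimireddy et al., 2019), and Huang et al. (2022) give nearly optimal rates for abstract compressor classes. For changing objectives, Besbes et al. (2015) treat convex variation budgets, Hazan et al. (2017) and Hallak (2026) treat nonconvex stationarity, and Yang et al. (2026) treat compressed online convex optimization. To our knowledge, no earlier work gives the minimax rate under both path drift and a bit budget.

Theorems 1 and 2 use standard tools, namely the descent argument of Ghadimi and Lan (2013) and synchronized masks (for example, Xie et al., 2020). The algorithm of Theorem 3 combines quantization with Elias coding (Alistarh et al., 2017), random rotation (Suresh et al., 2017), robust selection among block means (Nemirovski and Yudin, 1983), randomized telescoping (Rhee and Glynn, 2015), and modular coding of sums (Körner and Marton, 1979; Krithivasan and Pradhan, 2009).

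For two Gaussian encoders, Wagner (2011) shows that lattice coding is within a constant of optimal. Our main new tool, Lemma 6, captures the logarithmic cost of many encoders. Its averaging over subsets is inspired by entropy monotonicity proofs (Madiman and Barron, 2007). Lemma 7 is a form of known bounds for distributed estimation (Zhang et al., 2013; Barnes et al., 2020). Proposition 4 adapts the block construction of Besbes et al.

## 7 Conclusion

We determined the optimal convergence rate in the drift model of Fed-GRPO. The compression floor comes from the greedy compressor and can be removed at any bandwidth. The drift floor is unavoidable, and Theorem 3 gives its dependence on the number of clients, local computation and communication.

## Appendix A: The Bit-Limited Algorithm

For general weights, first replace $G$ by $G\sqrt{K/K_w}$, including in $\Psi$. Put $v=G^2/(KS)$.

1. If $S\le K$ or $v\le\Psi_3$, use sampled quantization. With $\Sigma=v+\Psi_3$ and $N=G^2/(K\Sigma)$, set
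$$
p=\min\{1,N\},\qquad s^2=\frac{pK\Sigma}{d},\qquad q=\min\Big\{1,\frac{b}{6d\ln(1+N)}\Big\}.
$$
2. Otherwise use modular aggregation. With a large universal constant $C_1$, set
$$
s=\frac G{\sqrt{Sd}},\qquad q=\min\Big\{1,\frac b{C_1d\ln(1+K)}\Big\},\qquad \beta=\min\Big\{1,\frac b{C_1qd\ln(1+S)}\Big\}.
$$
3. Use the learning rate of Lemma 5, with $(A,V)$ taken from (4) or (5), respectively.

## Appendix B: Proofs of the Upper Bounds

Write $\nabla_t=\nabla\mathcal L^{(t)}(\theta^{(t)})$ and $X_t=\mathcal L^{(t)}(\theta^{(t)})-\mathcal L^{(t)}(\theta^{(t+1)})$. Telescoping and Assumption 4 give

$$
\frac1T\sum_{t<T}\mathbb EX_t\le\rho. \tag{2}
$$

**Lemma 5.** *Suppose $\mathbb E_t\hat g=\nabla_t$ and $\mathbb E_t\|\hat g\|^2\le A\|\nabla_t\|^2+V$. If $1/\eta=LA+\sqrt{LV/(2\rho)}$, then $\mathcal E\le2LA\rho+\sqrt{2LV\rho}$.*

*Proof.* Smoothness and (2) give $(\eta-LA\eta^2/2)\mathcal E\le\rho+L\eta^2V/2$. Put $a=LA$ and $y=\sqrt{LV/(2\rho)}$. Dividing by $\eta^2$ gives

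$$
(a/2+y)\,\mathcal E\le\rho\big((a+y)^2+y^2\big)\le\rho(a+2y)(a+y).
$$

Hence $\mathcal E\le2\rho(a+y)$. ∎

### B.1 Proof of Theorem 1

Let $\gamma=\sqrt{8\rho/L}/(3G)$, which is $S$ times the local learning rate. If $L\gamma>1$, the claimed bound exceeds $G^2$. So assume $L\gamma\le1$.

Write the local update as $-\gamma u_k$ and the server update as $-\gamma\hat g$. By Jensen's inequality $\mathbb E_t\|u_k\|^2\le G^2$. Deleting coordinates does not increase norms, so $\mathbb E_t\|\hat g\|^2\le G^2$.

After $j$ local steps, the expected distance from $\theta^{(t)}$ is at most $j\gamma G/S$. Therefore

$$
\|\mathbb E_tu_k-\nabla\mathcal L_k^{(t)}(\theta^{(t)})\|\le L\gamma G/2.
$$

Both $w_k$ and $B_k$ are nondecreasing in $\sigma_k$. Chebyshev's sum inequality gives $\sum_kw_kB_k\ge\bar B_t:=K^{-1}\sum_kB_k$. Assumption 3 and Jensen's inequality then give $\mathbb E_t\|\hat g-\sum_kw_ku_k\|^2\le(1-\bar B_t)G^2$. Consequently,

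$$
\|\mathbb E_t\hat g-\nabla_t\|^2\le G^2\Big(\sqrt{1-\bar B_t}+\frac{L\gamma}2\Big)^2\le G^2\Big(1-\bar B_t+\frac54L\gamma\Big).
$$

Now use $2\langle\nabla_t,\mathbb E_t\hat g\rangle\ge\|\nabla_t\|^2-\|\mathbb E_t\hat g-\nabla_t\|^2$, smoothness and (2) to obtain

$$
\mathcal E\le\frac{2\rho}\gamma+\frac94L\gamma G^2+(1-\bar B)G^2.
$$

Substituting $\gamma$ finishes the proof. ∎

### B.2 Proof of Theorem 2

Independence gives $\mathbb E_t\|\bar g\|^2\le\|\nabla_t\|^2+G^2/(K_wS)$. The shared mask preserves the mean and multiplies the second moment by $1/B$. Apply Lemma 5 with $A=1/B$ and $V=G^2/(BK_wS)$. ∎

### B.3 Proof of Theorem 3(a)

After the replacement of $G$ in Appendix A, the scaled gradients of client $k$ have second moment at most $G_k^2$, where $K^{-1}\sum_kG_k^2\le G^2$. Hence $\mathbb E_t\|\bar g\|^2\le\|\nabla_t\|^2+v$. Since $\mathcal E\le G^2$ always holds, it suffices to prove $\mathcal E\le C\Psi$.

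Put $y=G/\sqrt{K\rho_b}$. Since $\ln(1+y)\ge y/(1+y)$, we have $G^2/(K\Psi_3)=y^2/\ln(1+y)\le y+y^2$. Thus

$$
\rho_b\ln\big(1+G^2/(K\Psi_3)\big)\le2\Psi_3. \tag{3}
$$

**Sampled quantization.** The average of $\mathbb E_t|z_{ki}|$ over $k$ and $i$ is at most $G/(s\sqrt d)=\sqrt{\max\{1,N\}}$. By concavity, the average expected message length is at most

$$
qpd\Big(2+2\log_2\big(1+\sqrt{\max\{1,N\}}\big)\Big)\le6qd\ln(1+N)\le b.
$$

The estimate is unbiased. Before the common mask is applied, rounding and client sampling add variance at most $(p^{-1}-1)G^2/K+ds^2/(4pK)\le5\Sigma/4$. Therefore

$$
\mathbb E_t\|\hat g\|^2\le\big(\|\nabla_t\|^2+3\Sigma\big)/q. \tag{4}
$$

Lemma 5 gives $\mathcal E\le2L\rho/q+\sqrt{6\Sigma L\rho/q}$. By (3),

$$
L\rho/q\le L\rho+6\rho_b\ln(1+N)\le\Psi_1+12\Psi_3.
$$

If $v\le\Psi_3$, then $\Sigma\le2\Psi_3$ and the claim follows. Otherwise $\Sigma\le2v$ and $N\le S\le K$, so the square root is at most $C\Psi_2$.

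**Modular aggregation.** Here $S>K\ge2$ and $\Psi_3<v$.

If two block means lie within distance $x$ of $\mathbb E_tg_k$, then the closest pair has diameter at most $2x$ and contains one of them. In that case $\|y_k-\mathbb E_tg_k\|\le3x$. Each block has at least $S/5$ samples, so Chebyshev's inequality and independence give

$$
\Pr\nolimits_t\big(\|y_k-\mathbb E_tg_k\|>3x\big)\le3\big(5G_k^2/(Sx^2)\big)^2.
$$

Integrating this tail yields $(\mathbb E_t\|y_k-\mathbb E_tg_k\|^3)^{1/3}\le CG_k/\sqrt S$.

It follows that the averages of $\mathbb E_t|z'_{ki}|$ and $\mathbb E_t|z_{ki}|$ are at most $C$ and $C\sqrt S$, respectively. A finite level $\ell$ has probability at most $2^{-\ell}$ and costs $\lceil\log_2m_\ell\rceil$ bits. The infinite level has probability $\beta$. For $C_1$ large enough, the average expected length is therefore at most

$$
Cqd\big(\ln(1+K)+\beta\ln(1+S)\big)\le b.
$$

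Fix $Z_i$. The difference $[Z_i]_\ell-[Z_i]_{\ell-1}$ has magnitude at most $m_\ell$ and vanishes unless $m_\ell\le4|Z_i|$. So $\hat Z_i$ is unbiased for $Z_i$, by telescoping. The contributing $m_\ell$ sum to at most $8|Z_i|$, and Minkowski's inequality gives

$$
\operatorname{Var}(\hat Z_i\mid Z_i)\le64Z_i^2\min\{4|Z_i|/K^2,\;1/\beta\}.
$$

Write $Z_i=a_i+\epsilon_i$ with $a_i=K(O\nabla_t)_i/s$. A fixed vector $x$ satisfies $\mathbb E(Ox)_i^4\le3\|x\|^4/d^2$, and each rounding error has magnitude at most $1$. Hence

$$
(\mathbb E_t|\epsilon_i|^3)^{1/3}\le K+C\sum_k\frac{G_k}{s\sqrt{Sd}}\le CK.
$$

Since $|Z_i|\le2\max\{|a_i|,|\epsilon_i|\}$, the conditional variance is at most $C(a_i^2/\beta+|\epsilon_i|^3/K^2)$. Multiply by $(s/K)^2$, sum over $i$, and take expectations. Using $ds^2/K=v$, the result is at most $C(\|\nabla_t\|^2/\beta+v)$.

The two roundings add variance at most $v/2$. Thus $\hat g$ is unbiased and

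$$
\mathbb E_t\|\hat g\|^2\le\frac C{q\beta}\|\nabla_t\|^2+\frac{Cv}q. \tag{5}
$$

Finally, $1/(q\beta)\le1+C_1(d/b)\ln(1+S)$ and $S<G^2/(K\Psi_3)$. So (3) gives $L\rho/(q\beta)\le\Psi_1+C\Psi_3$. Also $\sqrt{L\rho v/q}\le C\Psi_2$. Lemma 5 completes the proof. ∎

## Appendix C: Proofs of the Lower Bounds

We first limit what the server can learn about the global gradient in one round. We then show that the resulting decrease in the objective is too small to exhaust the allowance $D+RT$. Entropies are in nats.

### C.1 Two Information Inequalities

Write $\operatorname{mmse}(Y\mid X)=\mathbb E\|Y-\mathbb E[Y\mid X]\|^2$. We use the I-MMSE identity of Guo, Shamai and Verdú (2005): if $\mathbb E\|Y\|^2<\infty$ and $N$ is an independent standard Gaussian vector, then for $a>0$,

$$
I(Y;Y+\sqrt aN)=\frac12\int_a^\infty\operatorname{mmse}(Y\mid Y+\sqrt sN)\,\frac{ds}{s^2}. \tag{6}
$$

**Lemma 6.** *Let $Y_1,\dots,Y_n$ be independent $N(0,I_d)$ vectors with sum $Z$. Let $M_k$ be a discrete message computed from $Y_k$ and private randomness. Put $M=(M_k)_k$ and $\bar H=n^{-1}\sum_kH(M_k)$. For $\nu>0$ and an independent $\Xi\sim N(0,\nu I_d)$, define*

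$$
U=Z/n-\Xi/\nu,\qquad Q(\nu)=\mathbb E\big\|\mathbb E[U\mid Z+\Xi,M]\big\|^2.
$$

*There is a function $\varphi\ge0$, not depending on $\nu$, such that $\int_0^\infty\varphi\le2\bar H$ and*

$$
\frac{\min\{n,\lfloor\nu/s\rfloor\}}{(1+s)^2}\,Q(\nu)\le\varphi(s)\qquad\text{for all }s,\nu>0. \tag{7}
$$

*In particular,*

$$
Q(\nu)\sum_{j=1}^n\frac\nu{j+\nu}\le2\bar H. \tag{8}
$$

*Proof.* Let $\xi_k\sim N(0,sI_d)$ be independent, and put $\tilde Y_k=Y_k+\xi_k$. Define

$$
e_k=Y_k-\frac{\xi_k}s=\frac{1+s}s\big(Y_k-\mathbb E[Y_k\mid\tilde Y_k]\big),\qquad
\hat e_k=\mathbb E[e_k\mid\tilde Y_k,M_k],
$$

and

$$
\varphi(s)=\frac{\sum_k\mathbb E\|\hat e_k\|^2}{n(1+s)^2}
=\frac1{ns^2}\sum_k\Big(\operatorname{mmse}(Y_k\mid\tilde Y_k)-\operatorname{mmse}(Y_k\mid\tilde Y_k,M_k)\Big).
$$

Apply (6) with and without conditioning on $M_k$. Since $M_k-Y_k-\tilde Y_k$ is a Markov chain,

$$
I(Y_k;\tilde Y_k)-I(Y_k;\tilde Y_k\mid M_k)=I(M_k;\tilde Y_k)\le H(M_k).
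$$

Letting $a\downarrow0$ gives $\int_0^\infty\varphi\le2\bar H$.

Next let $j=\min\{n,\lfloor\nu/s\rfloor\}$, which we may assume is positive, and let $\phi=\mathbb E[U\mid Z+\Xi,M]$. For any set $\mathcal J$ of $j$ clients, we can realize the noise as

$$
\Xi=\sum_{k\in\mathcal J}\xi_k+\Xi',\qquad\Xi'\sim N(0,(\nu-js)I_d)\text{ independent}.
$$

Then $\phi$ is a function of $(\tilde Y_k)_{k\in\mathcal J}$, $(Y_k)_{k\notin\mathcal J}$, $M$ and $\Xi'$. Given these variables, $e_k$ has conditional mean $\hat e_k$ for each $k\in\mathcal J$. The $\hat e_k$ are independent and centered. Also, $\mathbb E[\xi_k\mid Y,M,\Xi]=s\Xi/\nu$ for $k\in\mathcal J$. Therefore

$$
\mathbb E\Big\langle\phi,\sum_{k\in\mathcal J}Y_k-\frac j\nu\Xi\Big\rangle
=\mathbb E\Big\langle\phi,\sum_{k\in\mathcal J}e_k\Big\rangle
=\mathbb E\Big\langle\phi,\sum_{k\in\mathcal J}\hat e_k\Big\rangle
\le\Big(Q(\nu)\sum_{k\in\mathcal J}\mathbb E\|\hat e_k\|^2\Big)^{1/2}.
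$$

Average over all $\mathcal J$. The left side becomes $j\,\mathbb E\langle\phi,U\rangle=jQ(\nu)$. By concavity, the right side is at most $(Q(\nu)\,j(1+s)^2\varphi(s))^{1/2}$. This proves (7).

Finally, $\min\{n,\lfloor\nu/s\rfloor\}=\sum_{j\le n}\mathbf 1\{s\le\nu/j\}$. Integrating (7) over $s$ gives (8). ∎

**Lemma 7.** *Let $u\sim N(0,\tau I_d)$, with $\tau\ge0$, and $Y_1,\dots,Y_K\sim N(0,I_d)$ be independent. Let $M_k$ be computed from $u+Y_k$ and private randomness. With $Z=\sum_kY_k$,*

$$
\mathbb E\big\|\mathbb E[u+Z/K\mid M]\big\|^2\le2(\tau+1/K)^2\sum_kH(M_k).
$$

*Proof.* The Gaussian vector $u+Z/K-(\tau+1/K)Z$ is uncorrelated with every $u+Y_k$, so it is independent of $M$. Thus $\mathbb E[u+Z/K\mid M]=(\tau+1/K)\mathbb E[Z\mid M]$.

Given $u$, the pairs $(Y_k,M_k)$ are independent. Hence

$$
\mathbb E\|\mathbb E[Z\mid M]\|^2\le\sum_k\mathbb E\|\mathbb E[Y_k\mid M_k,u]\|^2\le2\sum_kI(Y_k;M_k\mid u)\le2\sum_kH(M_k).
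$$

The middle inequality holds because a law with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to $N(0,I_d)$. ∎

### C.2 One Hard Round

Put $r=G/20$, $\zeta=G/40$ and $\varepsilon=\kappa\min\{G^2,\Psi\}$, where $\kappa$ is a small universal constant. The constants $C$ in the estimates below do not depend on $\kappa$.

Consider the following experiment. Client $k$ holds a random vector $A_k$, and $\bar A$ denotes the mean of these vectors. There are two kinds of clients.

- *Exposed* clients share a common vector. Each observes $S$ copies of it with independent $N(0,\varsigma^2I_d/d)$ noise, and passes all observations to the server for free.
- Every other client observes $A_k$ exactly and sends a message. The entropies of these messages sum to at most $Kh$.

Let $\mathcal V$ be everything the server receives, and put $P=\mathbb E\|\mathbb E[\bar A\mid\mathcal V]\|^2$.

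**Lemma 8.** *There is such an experiment with $\varsigma\le\zeta$ and $\mathbb E\|\bar A\|^2=\varepsilon$, in which each $A_k$ is a mixture of laws $N(0,aI_d/d)$ with $a\le\zeta^2$, and for all $h$ and all encoders,*

$$
P\le C\kappa L\rho\,(1+h/b). \tag{9}
$$

*Proof.* We always have $P\le\varepsilon$.

**Case 1: $\varepsilon\ge\zeta^2/(6K)$.** Expose no client. In the notation of Lemma 7, set $A_k=\zeta(u+Y_k)/\sqrt{6d}$ with $\tau=6\varepsilon/\zeta^2-1/K$. For small $\kappa$ we have $\tau\in[0,1]$. The lemma gives $P\le12K\varepsilon^2h/(d\zeta^2)$.

Since $\ln(1+x)\le x$,

$$
\Psi\le L\rho+G\sqrt{L\rho/K}+2G\sqrt{\rho_b/K}.
$$

If the first term is largest, then $\varepsilon\le3\kappa L\rho$. If the second is largest, then $\varepsilon^2\le9\kappa^2G^2L\rho/K\le C\kappa^2\varepsilon L\rho$. If the third is largest, then $P\le C\kappa^2\rho_bh/d$. Each alternative gives (9).

**Case 2: $\varepsilon<\zeta^2/(6K)$.** Put $n=\lfloor K/2\rfloor\ge K/3$, $n'=K-n$ and $\bar\tau=K^2\varepsilon/\zeta^2\le n/2$. Expose the clients $k>n$, and use the notation of Lemma 6 for the others. Then $\bar H\le3h$.

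For a scale $0\le\tau\le n/2$, let $\alpha=1-\tau/n$ and $W=\alpha Z+\Xi_0$, where $\Xi_0\sim N(0,\alpha\tau I_d)$ is independent. The coordinates of $W$ have variance $\alpha n\le n'^2$. Set

$$
A_k=\frac{\zeta Y_k}{\sqrt d}\quad(k\le n),\qquad A_k=-\frac{\zeta W}{n'\sqrt d}\quad(k>n).
$$

Then $\bar A=\zeta u/(K\sqrt d)$, where $u=\tau Z/n-\Xi_0\sim N(0,\tau I_d)$.

The mean of the exposed observations is a sufficient statistic for them. After rescaling, it equals $W+\Xi_1$, with independent $\Xi_1\sim N(0,\omega I_d)$ and $\omega=n'\varsigma^2/(S\zeta^2)$. Equivalently, the server sees $Z+\Xi$, where $\Xi=(\Xi_0+\Xi_1)/\alpha$ has coordinate variance

$$
\nu=(\alpha\tau+\omega)/\alpha^2\ge\tau+\omega.
$$

For $\tau>0$ we have $\mathbb E[\Xi_0\mid\Xi]=\tau\Xi/\nu$, so $\mathbb E[u\mid Y,M,\Xi]=\tau U$. At a fixed scale, therefore,

$$
P=\frac{\zeta^2\tau^2}{K^2d}\,Q(\nu). \tag{10}
$$

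*Case 2a: $\Psi_1$ or $\Psi_2$ is the largest term of $\Psi$.* Take $\tau=\bar\tau$ and $\varsigma=\zeta$. If $\Psi_1$ is largest, then $P\le\varepsilon\le3\kappa L\rho$.

Suppose $\Psi_2$ is largest. Since $\nu\ge n/S$, we have $Q(\nu)\le d(1/n+1/\nu)\le2dS/n$. Moreover,

$$
\sum_{j=1}^n\frac\nu{j+\nu}\ge\frac nS\ln\Big(1+\frac{nS}{n+S}\Big)\ge\frac{n\Lambda}{6S},
$$

because $nS/(n+S)\ge\min\{K,S\}/6$. By (8) and (10),

$$
P\le\frac{CKS\varepsilon^2}{G^2}\min\Big\{1,\frac h{d\Lambda}\Big\}
\le\frac{CKS\varepsilon^2}{G^2}\cdot\frac{1+h/b}{1+d\Lambda/b}
=C\frac{\varepsilon^2}{\Psi_2^2}L\rho\,(1+h/b).
$$

Now $\varepsilon\le3\kappa\Psi_2$ gives (9).

*Case 2b: $\Psi_3$ is the largest term.* Take $\varsigma=0$. Put $J=\lfloor\log_2(n/\bar\tau)\rfloor\ge1$ and $\tau_i=n2^{-i}\ge\bar\tau$ for $1\le i\le J$. Independently of $Y$, choose $\tau=\tau_i$ with probability $\bar\tau/(J\tau_i)$, and $\tau=0$ otherwise. Then $\mathbb E\tau=\bar\tau$, so $\mathbb E\|\bar A\|^2=\varepsilon$.

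The first $n$ clients do not observe $\tau$, so one function $\varphi$ serves all scales. Let $\nu_i\ge\tau_i$ be the value of $\nu$ at scale $\tau_i$. For $s\in(2^{-i-1},2^{-i}]$, inequality (7) gives $\frac49nQ(\nu_i)\le\varphi(s)$. Integrating over these disjoint intervals yields

$$
\sum_i\tau_iQ(\nu_i)\le9\bar H\le27h.
$$

Revealing $\tau$ to the server can only increase $P$. Hence (10) gives $P\le27h\varepsilon/(dJ)$.

For $\kappa\le1/3$ we have $\varepsilon\le3\kappa\Psi_3\le G\sqrt{\rho_b/K}$. Thus $G/\sqrt{K\rho_b}\le G^2/(K\varepsilon)\le C2^J$, which implies $J\ge c\Psi_3/\rho_b$. Therefore $P\le C\kappa\rho_bh/d=C\kappa L\rho\,h/b$. ∎

### C.3 Proof of Theorem 3(b)

**Truncation.** Let $a_k$ be the projection of $A_k$ onto the ball of radius $r=2\zeta$, and let $\bar a$ be the mean of the $a_k$. The chi-squared Chernoff bound gives $\Pr(\|A_k\|>r)\le e^{-d/2}$. Also $\mathbb E\|A_k\|^4\le3\zeta^4$. With $\delta=e^{-d/8}$, Cauchy–Schwarz and Jensen give

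$$
\mathbb E\|\bar a-\bar A\|^2\le r^2\delta^2.
$$

Once $\kappa$ is fixed, we choose the constant in the condition on $d$ so that $r^2\delta\le\frac\kappa4\min\{G^2,L\rho\}$. Then $r^2\delta^2\le\varepsilon/4$, and hence $\mathbb E\|\bar a\|^2\ge\varepsilon/4$.

**The environment.** Let $\Phi(x)=\frac L2\|x\|^2$ for $\|x\|\le2r/L$, and $\Phi(x)=2r\|x\|-2r^2/L$ otherwise. Define

$$
\mathcal L_k^{(t)}(\theta)=f_t+\Phi(\theta-\theta^{(t)})+\langle a_k,\theta-\theta^{(t)}\rangle,
\qquad f_0=0,\qquad f_{t+1}=\mathcal L^{(t)}(\theta^{(t+1)})+R.
$$

In an *active* round, the $a_k$ are a fresh truncated draw from Lemma 8. Exposed clients receive gradients with the noise of that experiment, and the others receive exact gradients. In an *idle* round, all $a_k$ are zero and all gradients are exact.

Put $\Gamma=D+RT$ and $t_0=\lfloor T/2\rfloor\ge T/3$, and let $X_t$ be as in (2). A round $t_0\le t<T$ is active if $\sum_{i=t_0}^{m-1}X_i\le\Gamma/4$ for every $t_0\le m\le t$. All other rounds, including the index $T$, are idle.

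**Admissibility.** The gradients are $L$-Lipschitz, and the oracle's second moment is at most $9r^2+\zeta^2\le G^2$. The drift equals $R$ in every round.

Idle rounds have $X_t\le0$, so $f_{t_0}\ge RT/3$. Since $r^2/(2L)\le\Gamma/800$, every active round satisfies

$$
\inf_\theta\mathcal L^{(t)}\ge f_t-\frac{r^2}{2L}\ge\frac{RT}3-\frac\Gamma4-\frac\Gamma{800}\ge-D.
$$

In an idle round $t\ge1$, the infimum equals $f_t\ge\inf_\theta\mathcal L^{(t-1)}$. By induction, all objectives are at least $-D$. Thus Assumption 4 holds for every algorithm.

**Progress in an active round.** Let $\mathcal H_t$ contain the entire history before the draw of round $t$, together with that round's seed. Let $b_t$ be the expected average message length given $\mathcal H_t$.

After subtracting the known gradient of $\Phi$, every oracle answer is $a_k$ plus noise, wherever it is queried. Entropy is at most expected prefix-free length. Hence, given $\mathcal H_t$, the messages of the unexposed clients satisfy the conditions of Lemma 8 with $h=b_t$.

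Let $\Delta$ be the projection of $\theta^{(t+1)}-\theta^{(t)}$ onto the ball of radius $2r/L$. Outside this ball, $\Phi(x)+\langle\bar a,x\rangle$ increases along rays. Therefore

$$
X_t\le\tilde X:=-\tfrac L2\|\Delta\|^2-\langle\bar a,\Delta\rangle,\qquad|\tilde X|\le2r\|\Delta\|.
$$

Put $\lambda=L/(16r^2)$, so that $|\lambda\tilde X|\le1/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$
e^{\lambda X_t}\le1+\lambda\psi,\qquad
\psi:=-\tfrac L4\|\Delta\|^2-\langle\bar a,\Delta\rangle\in[-3r^2/L,\;r^2/L].
$$

Let $\Delta'$ be the projected step obtained when the exposed clients receive their untruncated vector, with all other randomness unchanged. It differs from $\Delta$ with probability at most $\delta$. It is a function of $\mathcal V$ and independent randomness, so completing the square gives

$$
\mathbb E\big[-\tfrac L4\|\Delta'\|^2-\langle\bar A,\Delta'\rangle\mid\mathcal H_t\big]\le P/L.
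$$

Replacing $\Delta$ by $\Delta'$ changes the mean of $\psi$ by at most $4r^2\delta/L$. Replacing $\bar a$ by $\bar A$ changes it by at most $2r^2\delta/L$. By (9),

$$
\mathbb E[e^{\lambda X_t}\mid\mathcal H_t]\le e^{\lambda\gamma_t},\qquad\gamma_t:=C\kappa\rho\,(1+b_t/b).
$$

**The rounds stay active.** The bit budget gives $\sum_{t<T}\mathbb E\gamma_t\le2C\kappa\Gamma$. Fix $\kappa$ so that this is at most $\Gamma/32$. By Markov's inequality, $\sum_t\gamma_t\ge\Gamma/8$ with probability at most $1/4$.

The process $\exp\big(\lambda\sum_{i<t,\ i\text{ active}}(X_i-\gamma_i)\big)$ is a nonnegative supermartingale starting at $1$. Also $\lambda\Gamma\ge25$. By the maximal inequality, the sum in the exponent ever reaches $\Gamma/8$ with probability at most $e^{-25/8}<1/4$.

So, with probability at least $1/2$, all rounds $t_0,\dots,T-1$ are active. Activity is decided before the draw, and an active round has $\nabla\mathcal L^{(t)}(\theta^{(t)})=\bar a$. Therefore

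$$
\mathcal E\ge\frac{T-t_0}T\cdot\frac12\cdot\frac\varepsilon4\ge\frac\kappa{16}\min\{G^2,\Psi\}.\qquad∎
$$

### C.4 Proof of Proposition 4

We may assume $R>0$. Put

$$
\varepsilon=\min\Big\{\frac{G^2}2,\ \max\Big\{\frac{LR}2,\ G\sqrt{\frac{LR}{32KS}}\Big\}\Big\},\qquad
m=\Big\lceil\frac{G^2}{16KS\varepsilon}\Big\rceil.
$$

For each block of $m$ rounds, draw an independent fair bit $j$. Give all clients the objective

$$
F_j(\theta)=\frac\varepsilon L\sin\Big(\frac{L\theta_1}{\sqrt\varepsilon}+\frac{j\pi}2\Big),
$$

with $N(0,G^2/2)$ noise on the first gradient coordinate. Assumptions 1 and 2 hold. The gap is at most $2\varepsilon/L\le D$, and the average uniform drift is at most $2\varepsilon/(Lm)\le R$.

Each iterate depends on at most $(m-1)KS$ samples from its own block. Each sample contributes at most $2\varepsilon/G^2$ to the relative entropy between the two values of $j$. By the chain rule, the total is at most $1/8$. By Pinsker's inequality, the two laws of the iterate are within total variation $1/4$.

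Finally, $\|\nabla F_0(\theta)\|^2+\|\nabla F_1(\theta)\|^2=\varepsilon$ at every $\theta$. Every round therefore has expected squared gradient at least $\frac\varepsilon2(1-\frac14)=\frac{3\varepsilon}8$. ∎
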